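# Which Curves Are Penalty Paths of Decentralized Composite Optimization?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalty methods for decentralized composite optimization replace the consensus constraint by a quadratic term with parameter $\epsilon$. As $\epsilon$ varies, the network average of the penalized solution traces a curve that ends at the exact solution. We determine which curves occur. For strongly convex problems with a Lagrange multiplier, they are exactly the absolutely continuous curves $\gamma$ for which $\|\gamma'(\epsilon)\|^2$ is integrable and $\epsilon\|\gamma'(\epsilon)\|^2$ is bounded. After two zero coordinates are appended, every such curve is produced on every connected network by quadratic losses and one common Lipschitz regularizer. We also characterize the larger class of curves that occur when no multiplier exists. Three consequences follow. An integral test decides which approximation errors are attainable. No extrapolation along the path improves the worst-case error, even in its leading constant. On a fixed three-dimensional problem, warm-started penalty ADMM with fixed step sizes needs nearly $1/\epsilon$ iterations to halve the error left by a penalty $\epsilon$.**

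***Index Terms*—Decentralized optimization, composite optimization, penalty path, ADMM, convex interpolation**

## I. Introduction

Suppose that $n\ge2$ agents on a connected undirected network seek

$$\hat x=\arg\min_{x\in\mathbb R^p}\ \sum_{i=1}^n\big(f_i(x)+g_i(x)\big),\tag{1}$$

where agent $i$ holds a smooth strongly convex $f_i$ and a convex, possibly nonsmooth $g_i$. Penalty methods give each agent a copy $x_i$, stack the copies as the rows of $\mathbf x$, and compute

$$\mathbf x(\epsilon)=\arg\min_{\mathbf x}\Big\{\sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)\big)+\frac1{2\epsilon}\|(I-W)^{1/2}\mathbf x\|^2\Big\},\tag{2}$$

where $W$ is a mixing matrix. We call $\epsilon\mapsto\mathbf x(\epsilon)$ the *penalty path*. Its points are the fixed points of proximal decentralized gradient descent (DGD) and the limits of the penalty ADMM (PAD) of Zhang, Liu, So, and Ling [1].

The decentralized literature mainly studies the distance from this path to $\hat x$. Without nonsmooth terms the distance is $O(\epsilon)$ [2], and under more smoothness it has a first-order expansion [3]. It is $O(\epsilon^{1/2})$ for continuous $g_i$ [1, Theorem 4] and for a common constraint set [4]. A classical monotonicity argument for Yosida approximations gives $o(\epsilon^{1/2})$ whenever a multiplier exists [5, Ch. II].

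Whole paths have been studied in other settings. The regularity and length of Moreau–Yosida paths in function space are treated in [6], [7]. Tikhonov paths can have infinite length, as shown by Torralba and by Bolte and Pauwels [8]. The closest precedents for our question are two inverse results. Sufficiently smooth convex gradient-flow trajectories are characterized in [9]. Regularization paths of a given convex loss are characterized in [10], where the penalty function and its schedule may both be chosen. In (2), the penalty and its parametrization are prescribed.

We ask which parametrized curves can be the network average of a penalty path, and we give necessary and sufficient conditions (Table I). Necessity follows from short monotonicity arguments. The main contribution is sufficiency, which shows that these estimates are the only restrictions valid in all dimensions. The construction adds coordinates in which the agents disagree, and it sets the decay of the multiplier by the Hardy–Littlewood maximal function of the curve's speed. We know of no earlier characterization of this kind.

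**TABLE I. The average penalty path under strong convexity**

| Problem class | Earlier information | Exact class of curves |
|---|---|---|
| A multiplier exists | Error $O(\epsilon^{1/2})$ [1], [4] and $o(\epsilon^{1/2})$ [5] | Finite energy and speed $O(\epsilon^{-1/2})$ (Theorem 1) |
| Quadratic $f_i$, one common Lipschitz $g$ | The same bounds | The same class (Theorem 1) |
| Arbitrary closed convex $g_i$ | Convergence without a rate | Finite 2-variation and square-summable dyadic speeds (Theorem 2) |

### A. Paper Organization

Section II fixes the setting. Subsections III-A and III-B state the two characterizations. Subsections III-C to III-E apply them to the approximation error, to extrapolation, and to PAD. Section IV gives examples and Section V concludes. All proofs are in the Appendix.

### B. Notations

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $f(\mathbf x)=\sum_if_i(x_i)$, $g(\mathbf x)=\sum_ig_i(x_i)$, and $\Psi=f+g$. Let $B=(I-W)^{1/2}$, and let $\lambda$ be the smallest nonzero eigenvalue of $I-W$. Every row of $\mathbf x(0)$ equals $\hat x$, and $\bar x(\epsilon)=\frac1n\sum_ix_i(\epsilon)$.

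## II. The Penalty Path

Throughout, $\mu>0$, $T>0$, and $W$ are arbitrary but fixed, subject to the following assumptions.

**Assumption 1.** *Each $f_i$ is $\mu$-strongly convex and has an $L_f$-Lipschitz gradient. Each $g_i$ is closed, proper, and convex, and $\bigcap_i\operatorname{dom}g_i\neq\emptyset$.*

**Assumption 2.** *$W$ is symmetric and $W\mathbf 1=\mathbf 1$. For $i\ne j$, the entry $w_{ij}$ is positive if $i$ and $j$ are neighbors, and zero otherwise.*

Thus $I-W\succeq0$, and the range of $B$ consists of the matrices whose rows sum to zero.

### A. Instances and Multipliers

An *instance* is a family $(f_i,g_i)$ satisfying Assumption 1. For $\epsilon>0$, the solution of (2) and its multiplier $\Pi(\epsilon)$ are characterized by

$$-B\Pi(\epsilon)\in\partial\Psi(\mathbf x(\epsilon)),\qquad B\mathbf x(\epsilon)=\epsilon\,\Pi(\epsilon).\tag{3}$$

The instance is *regular* if (3) also has a solution for $\epsilon=0$. We then let $\Pi(0)$ be the multiplier of least norm and put $R=\|\Pi(0)\|$. By the subdifferential sum rule, an instance is regular if all $g_i$ are finite-valued, or if all $g_i$ coincide.

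**Definition 1.** *An instance on $\mathbb R^{q+m}$ realizes a curve $\gamma:[0,T]\to\mathbb R^q$ if $\bar x(\epsilon)=(\gamma(\epsilon),0)$ for every $\epsilon\in[0,T]$.*

### B. Connection with PAD

With the initialization of [1, Theorem 3], the auxiliary variable of PAD can be eliminated. The iteration becomes

$$\begin{aligned}\mathbf x^{k+1}&=\operatorname{prox}_{cg}\big(\mathbf x^k-c[\nabla f(\mathbf x^k)+\alpha B^2\mathbf x^k+(1-\alpha\epsilon)B\Pi^k]\big),\\ \Pi^{k+1}&=(\Pi^k+\alpha B\mathbf x^{k+1})/(1+\alpha\epsilon),\end{aligned}\tag{4}$$

with step sizes $c,\alpha>0$. Its fixed points are the solutions of (3). The choice $\epsilon=0$, $c\alpha=\frac12$ gives the PG-EXTRA recursion [11], as observed in [1].

## III. Characterization of Penalty Paths

### A. Regular Instances

We begin with the restrictions that every regular path obeys.

**Proposition 1.** *For a regular instance, $\mathbf x(\cdot)$ is absolutely continuous on bounded intervals, and*

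$$\int_0^\infty\|\mathbf x'(\epsilon)\|^2d\epsilon\le\frac{R^2}{2\mu},\qquad \epsilon\|\mathbf x'(\epsilon)\|^2\le\frac{R^2}{4\mu}\ \text{ a.e.},\qquad \|\mathbf x(\epsilon)-\mathbf x(0)\|^2\le\frac{\epsilon R^2}{4\mu}.\tag{5}$$

*The disagreement $B\mathbf x(\cdot)$ is $R$-Lipschitz. If $p=1$, then $\bar x(\cdot)$ is $R/\sqrt\lambda$-Lipschitz.*

*Proof:* Appendix A. □

Since the disagreement is Lipschitz, any non-Lipschitz behavior of the path lies in its average. For an absolutely continuous curve $\gamma$, define

$$N(\gamma)=\int_0^T\|\gamma'(\epsilon)\|^2d\epsilon+\operatorname*{ess\,sup}_{0<\epsilon<T}\ \epsilon\|\gamma'(\epsilon)\|^2.\tag{6}$$

**Theorem 1.** *For $\gamma:[0,T]\to\mathbb R^q$, the following are equivalent.*

*(a) Some regular instance realizes $\gamma$.*

*(b) $\gamma$ is absolutely continuous and $N(\gamma)<\infty$.*

*(c) $\gamma$ is realized in $\mathbb R^{q+1}$ with $f_i(x)=\frac\mu2\|x\|^2$ and Lipschitz $g_i$.*

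*(d) $\gamma$ is realized in $\mathbb R^{q+2}$ with $f_i(x)=\frac\mu2\|x-b_i\|^2$ and one Lipschitz function $g_1=\dots=g_n$.*

*Every regular realization satisfies $R^2\ge\frac43n\mu N(\gamma)$. If (b) holds and $T\le\lambda/\mu$, there is a realization in $\mathbb R^{q+n}$, with functions of the form in (d), for which $R^2\le128\,n\mu N(\gamma)$.*

*Proof:* Appendices B and C. □

Thus, for small penalties, $n\mu N(\gamma)$ is the least squared multiplier norm that generates $\gamma$, up to absolute constants. The class of curves does not depend on the network, and it does not shrink when the agents share their regularizer. The extra coordinate in (c) cannot be removed, because scalar regular instances have Lipschitz paths.

### B. General Instances

Private constraint sets that merely touch can destroy regularity. The paths then form a strictly larger class. Define

$$\operatorname{Var}_2(\gamma)=\sup\sum_l\|\gamma(\epsilon_{l+1})-\gamma(\epsilon_l)\|^2,\qquad \ell_j(\gamma)=\operatorname*{ess\,sup}_{2^{-j-1}T<\epsilon<2^{-j}T}\epsilon\|\gamma'(\epsilon)\|,$$

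where the first supremum is over finite increasing sequences in $[0,T]$.

**Theorem 2.** *A curve $\gamma:[0,T]\to\mathbb R^q$ is realized by some instance if and only if it is continuous, is locally Lipschitz on $(0,T]$, and satisfies*

$$\operatorname{Var}_2(\gamma)+\sum_{j\ge0}\ell_j(\gamma)^2<\infty.\tag{7}$$

*In that case it is realized in $\mathbb R^{q+1}$ with $f_i(x)=\frac\mu2\|x\|^2$.*

*Proof:* Appendix D. □

### C. Attainable Approximation Errors

Theorem 1 replaces the known upper bounds on the error by an exact test.

**Corollary 1.** *Every regular instance satisfies*

$$\int_0^\infty\frac{\|\mathbf x(\epsilon)-\mathbf x(0)\|^2}{\epsilon^2}\,d\epsilon\le\frac{2R^2}{\mu}.\tag{8}$$

*Let $e:(0,1]\to[0,\infty)$ be nondecreasing. A regular instance with $\|\mathbf x(\epsilon)-\mathbf x(0)\|\ge e(\epsilon)$ for all $\epsilon\in(0,1]$ exists if and only if $\int_0^1(e(\epsilon)/\epsilon)^2d\epsilon<\infty$. It can then be chosen in $\mathbb R^3$, of the form in Theorem 1(d).*

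*Proof:* Appendix E. □

For example, the error can stay above $\sqrt\epsilon/\log^b(2/\epsilon)$ exactly when $b>\frac12$.

### D. Extrapolation Along the Path

When the path has a first-order expansion with an $O(\epsilon^2)$ remainder, as in [3], the combination $2\bar x(\epsilon)-\bar x(2\epsilon)$ has error $O(\epsilon^2)$. One might hope that some nonlinear rule helps in the composite case. Fix $\epsilon_0>0$. An *extrapolation rule* is any map $\mathcal A$ that takes the whole family $(\mathbf x(\epsilon))_{\epsilon\ge\epsilon_0}$ and returns a point of $\mathbb R^p$.

**Theorem 3.** *Let $p\ge n+1$ and $R_0>0$. With the supremum taken over regular instances on $\mathbb R^p$ that have $R\le R_0$,*

$$\frac{R_0}2\sqrt{\frac{\epsilon_0}{n\mu(1+\mu\epsilon_0/\lambda)}}\ \le\ \inf_{\mathcal A}\ \sup\ \|\mathcal A-\hat x\|\ \le\ \frac{R_0}2\sqrt{\frac{\epsilon_0}{n\mu}}.\tag{9}$$

*The rule $\mathcal A=\bar x(\epsilon_0)$ satisfies the upper bound. The lower bound already holds for quadratic $f_i$ and a common Lipschitz regularizer.*

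*Proof:* Appendix F. □

The ratio of the two bounds tends to one as $\epsilon_0\to0$. Returning the average at the smallest available penalty is therefore asymptotically minimax, including the constant.

### E. Speed of PAD

The iterates of PAD satisfy a discrete energy bound. We state it for continuation, in which one solves (2) with a penalty $\delta$ and then lowers the penalty.

**Theorem 4.** *Consider a regular instance, $0\le\epsilon\le\delta$, and step sizes with $c(L_f+\alpha\lambda_{\max}(I-W))\le1$. If (4) starts from $(\mathbf x(\delta),\Pi(\delta))$, then*

$$\sum_{k\ge0}\|\mathbf x^{k+1}-\mathbf x^k\|^2\le\frac{\alpha(\delta-\epsilon)^2R^2}{\mu}.\tag{10}$$

*Moreover, there are an instance in $\mathbb R^3$, of the form in Theorem 1(d), and a constant $C>0$ such that, for all $\delta\in(0,1]$ and all $\epsilon,\alpha,c$ as above,*

$$\|\mathbf x^k-\mathbf x(0)\|\le\tfrac12\|\mathbf x^0-\mathbf x(0)\|\quad\Longrightarrow\quad k\ge\frac{C}{\alpha\delta\log^2(2/\delta)}.$$

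*Proof:* Appendix G. □

The contraction factor in [1, Theorem 3] tends to one as the penalty vanishes, whereas the primal error in the experiments of [1] does not slow down. Theorem 4 shows that the primal error can slow down. For fixed $\alpha$, the iteration count above is, up to logarithms, the time scale $1/(\mu\delta)$ of proximal DGD with step size $\delta$. The theorem concerns warm starts, and it does not exclude gains from letting $\alpha$ grow.

For comparison, the lower bound of [12] covers a broad class of algorithms, but it uses different regularizers and a dimension that grows with the accuracy. With a common regularizer, the algorithms of [12] converge linearly. A scalar example on which a related method has error of order $k^{-2}$ appears in [13].

## IV. Examples

### A. A Common Euclidean Norm

Non-Lipschitz paths occur for a standard regularizer. Take $n=p=2$, $f_{1,2}(x)=\frac12\|x-(1,\pm1)\|^2$, and $g_1=g_2=\|\cdot\|$. Then $\hat x=0$, and symmetry gives $x_{1,2}(\epsilon)=(y,\pm t)$. For $\epsilon>0$, the norm $r=\sqrt{y^2+t^2}$ is positive because $\|(1,1)\|>1$. Condition (3) reads

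$$y+y/r=1,\qquad t+t/r+\lambda t/\epsilon=1.$$

The first equation gives $y=r/(1+r)$ and $t^2=r^3(2+r)/(1+r)^2$. As $\epsilon\to0$ we have $r\to0$, so $t/r\to0$ and $t\sim\epsilon/\lambda$. Hence $\|\bar x(\epsilon)-\hat x\|\sim(2\lambda^2)^{-1/3}\epsilon^{2/3}$.

### B. Prescribed Curves

Let $T=1$, and give each curve the value $0$ at $\epsilon=0$.

- The power $\epsilon^b$ is realized for every $b>0$. It is realized by a regular instance exactly when $b>\frac12$.
- The spiral $\epsilon^{3/4}(\cos\epsilon^{-1/8},\sin\epsilon^{-1/8})$ has speed $O(\epsilon^{-3/8})$. It is therefore realized with a common Lipschitz regularizer.
- The curve $\sin(\log\epsilon)/(1-\log\epsilon)$ satisfies (7) and has infinite length. Only irregular instances realize it, since (5) bounds the length of a regular path on $[0,1]$ by $R/\sqrt{2\mu}$.

## V. Conclusion

We characterized the average penalty paths of strongly convex decentralized composite problems, with and without a multiplier. The constructions identify the attainable errors, give the asymptotically exact limit of extrapolation, and show that PAD with fixed step sizes retains an accuracy–speed tradeoff in the worst case. They use additional coordinates, and the resulting regularizers need not have closed-form proximal maps. A characterization within a prescribed dimension $p\ge2$, with no added coordinate, remains open.

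## Appendix

### A. Proof of Proposition 1

Let $0\le\delta<\epsilon$, $\mathbf d=\mathbf x(\epsilon)-\mathbf x(\delta)$, and $\Delta=\Pi(\delta)-\Pi(\epsilon)$. We use the standard comparison of two Yosida approximations [5]. By (3) and strong monotonicity of $\partial\Psi$,

$$\mu\|\mathbf d\|^2\le\langle\Delta,B\mathbf d\rangle=\frac{\epsilon-\delta}2\big(\|\Pi(\delta)\|^2-\|\Pi(\epsilon)\|^2\big)-\frac{\epsilon+\delta}2\|\Delta\|^2.\tag{11}$$

Hence $\|\Pi(\cdot)\|$ is nonincreasing and at most $R$. Bound the difference of squares by $2\|\Pi(\delta)\|\|\Delta\|$ and maximize over $\|\Delta\|$. This gives

$$\mu\|\mathbf d\|^2\le\frac{(\epsilon-\delta)^2}{2(\epsilon+\delta)}\|\Pi(\delta)\|^2.\tag{12}$$

So the path is continuous at $0$ and locally Lipschitz on $(0,\infty)$. Dividing (12) and (11) by $(\epsilon-\delta)^2$ and passing to the limit gives, almost everywhere,

$$\mu\epsilon\|\mathbf x'(\epsilon)\|^2\le\tfrac14\|\Pi(\epsilon)\|^2,\qquad \mu\|\mathbf x'(\epsilon)\|^2\le-\tfrac12\tfrac{d}{d\epsilon}\|\Pi(\epsilon)\|^2.\tag{13}$$

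These imply the first two bounds in (5). Since $\mathbf x'$ is then integrable near $0$, the path is absolutely continuous up to $0$. For $\delta=0$, the middle term of (11) is $\epsilon\langle\Pi(0)-\Pi(\epsilon),\Pi(\epsilon)\rangle\le\epsilon R^2/4$, which is the third bound.

Next, $B\mathbf d=(\epsilon-\delta)\Pi(\delta)-\epsilon\Delta$ and $\langle\Delta,B\mathbf d\rangle\ge0$. Taking the inner product with $B\mathbf d$ gives $\|B\mathbf d\|\le(\epsilon-\delta)R$.

Finally, let $p=1$. The subgradients $-B\Pi(\epsilon)$ and $-B\Pi(\delta)$ both have entries summing to zero. Each $\partial(f_i+g_i)$ is strictly increasing, so the entries of $\mathbf d$ cannot be all positive or all negative. Their mean $\bar d$ therefore satisfies $|\bar d|\le\max_i|d_i-\bar d|\le\|B\mathbf d\|/\sqrt\lambda$. □

For positive penalties, (11)–(13) and the monotonicity of $\|\Pi(\cdot)\|$ do not require regularity.

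### B. Two Lemmas

Let $V\in\mathbb R^{n\times m}$ have rows $v_i$, and let $h_i$ be the rows of $B^2V$. Call $V$ *admissible* if $\sum_iv_i=0$ and $\omega_i:=\langle v_i,h_i\rangle\ge1$ for all $i$. Call it *separated* if, in addition, the unit vectors $u_i=v_i/\|v_i\|$ are pairwise distinct. Put

$$\kappa=\mu\max_i\|v_i\|^2,\qquad s(\epsilon)=\frac{\epsilon}{1+\kappa\epsilon}\in[0,1/\kappa).$$

**Lemma 1.** *There exist (i) an admissible $V$ with $m=1$; (ii) a separated $V$ with $m=2$; and (iii) a separated $V$ with $m=n$, $\|BV\|^2=n$, and $\kappa\le\mu/\lambda$.*

*Proof.* (i) Properly two-color a spanning tree, with classes $S_1$ and $S_2$. Set $v_i=1/|S_1|$ on $S_1$ and $v_i=-1/|S_2|$ on $S_2$. Every agent has a neighbor of the other color, so $\omega_i=v_i\sum_jw_{ij}(v_i-v_j)>0$. Now rescale.

(ii) Append the column with entries $\eta\,(i-\frac{n+1}2)$. The directions of the rows become distinct. For small $\eta>0$ all $\omega_i$ stay positive, and we rescale again.

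(iii) Take $V=\sqrt{n/(n-1)}\,B^\dagger$, where $B^\dagger$ is the pseudoinverse. Then $\langle v_i,h_j\rangle$ is the $(i,j)$ entry of $\frac n{n-1}(I-\frac1n\mathbf 1\mathbf 1^T)$. It is $1$ for $i=j$ and negative otherwise, so $V$ is separated. Also $\|BV\|^2=\sum_i\omega_i=n$ and $\|v_i\|^2\le1/\lambda$. □

The next lemma reduces the construction of an instance to a scalar inequality. It builds convex functions as suprema of prescribed affine minorants, following Rockafellar [14, Section 24].

**Lemma 2.** *Let $V$ be admissible and $\emptyset\ne J\subset[0,1/\kappa)$. Let $\rho:J\to[0,\infty)$, $G:J\to\mathbb R$, and $y:J\to\mathbb R^q$, and put $\tau(s)=s\rho(s)$. Suppose that*

$$G(s)-G(r)+\rho(r)\big(\tau(s)-\tau(r)\big)\ge\frac\mu2\|y(s)-y(r)\|^2\qquad(r,s\in J).\tag{14}$$

*Then there are closed proper convex $g_i$ on $\mathbb R^{q+m}$ such that, with $f_i=\frac\mu2\|\cdot\|^2$,*

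$$x_i(\epsilon)=\big(y(s),\tau(s)v_i\big)\quad\text{whenever }s=s(\epsilon)\in J.\tag{15}$$

*If $0\in J$, these functions form a regular instance with $R\le\rho(0)\|BV\|$. If also $\rho$ and $y$ are bounded, the $g_i$ are Lipschitz. If moreover $V$ is separated, the same conclusions hold with $f_i=\frac\mu2\|\cdot-b_i\|^2$ and a common Lipschitz regularizer.*

*Proof.* For $s\in J$, define points, slopes, and values by

$$\begin{aligned}X_i(s)&=(y(s),\tau(s)v_i),\\ \xi_i(s)&=-\mu X_i(s)-(\rho(s)-\kappa\tau(s))\,(0,h_i),\\ H_i(s)&=\omega_i\big(G(s)+\tfrac\kappa2\tau(s)^2\big)-\tfrac\mu2\|X_i(s)\|^2.\end{aligned}$$

Write $\Delta\tau=\tau(s)-\tau(r)$ and $\Delta y=y(s)-y(r)$. Expanding the squares gives

$$\begin{aligned}&H_i(s)-H_i(r)-\langle\xi_i(r),X_i(s)-X_i(r)\rangle\\&\quad=\omega_i\big[G(s)-G(r)+\rho(r)\Delta\tau\big]-\tfrac\mu2\|\Delta y\|^2+\tfrac12\big(\omega_i\kappa-\mu\|v_i\|^2\big)(\Delta\tau)^2.\end{aligned}$$

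This is nonnegative by (14), $\omega_i\ge1$, and the choice of $\kappa$. Therefore

$$g_i(x)=\sup_{r\in J}\big\{H_i(r)+\langle\xi_i(r),x-X_i(r)\rangle\big\}$$

is closed, proper, and convex, with $g_i(X_i(s))=H_i(s)$ and $\xi_i(s)\in\partial g_i(X_i(s))$.

Let $\mathbf X$ have rows $X_i(s)$, where $s=s(\epsilon)$, and let $\Pi=(\rho(s)-\kappa\tau(s))(0,BV)$. Row $i$ of $-B\Pi$ is $\mu X_i(s)+\xi_i(s)$, so $-B\Pi\in\partial\Psi(\mathbf X)$. Since $\epsilon(1-\kappa s)=s$, we also have $B\mathbf X=\tau(s)(0,BV)=\epsilon\Pi$. Thus (3) holds, including at $\epsilon=0$ if $0\in J$. This proves (15) and the bound on $R$. If $\rho$ and $y$ are bounded, so are the slopes $\xi_i$, and the $g_i$ are Lipschitz.

For the last claim, normalize $G(0)=0$. Applying (14) to $0$ and $s$ in both orders gives $-\rho(0)\tau(s)\le G(s)\le0$. The $y$-terms cancel in $H_i-H_j$ and $\tau$ is bounded, so $|H_i(s)-H_j(s)|\le C_1\tau(s)$. Since $\|X_i(s)-X_j(s)\|=\tau(s)\|v_i-v_j\|$, Lipschitz continuity gives

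$$g_i(X_j(s))-g_j(X_j(s))\le C_2\,\tau(s)\qquad\text{for all }i,j,s.$$

By separation, there is a $\theta>0$ with $\theta\langle u_j-u_i,v_j\rangle\ge C_2$ for all $i\ne j$. Define

$$g_0(x)=\max_i\big\{g_i(x)+\theta\langle(0,u_i),x\rangle\big\},\qquad b_j=\frac\theta\mu(0,u_j).$$

At $X_j(s)$ the $j$th term attains the maximum, so $\xi_j(s)+\mu b_j\in\partial g_0(X_j(s))$. Hence $\mu X_j(s)+\xi_j(s)$ is a subgradient of $\frac\mu2\|\cdot-b_j\|^2+g_0$ at $X_j(s)$. The same pair $(\mathbf X,\Pi)$ therefore satisfies (3) for the new instance. □

In the next two proofs, $J$ is an interval, $\rho$ is nonincreasing, $\tau$ is increasing, and $G(s)=-\int_0^s\rho\,d\tau$. For either order of $r$ and $s$, the left side of (14) then equals

$$\mathcal D(r,s)=\int_{\min\{r,s\}}^{\max\{r,s\}}|\rho(r)-\rho(u)|\,d\tau(u).\tag{16}$$

Constant curves are realized with linear regularizers and $R=0$, so both proofs assume that $\gamma$ is not constant.

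### C. Proof of Theorem 1

Each of (c) and (d) implies (a). Since $n\|\bar x'\|^2\le\|\mathbf x'\|^2$, Proposition 1 shows that (a) implies (b), with $N(\gamma)\le3R^2/(4n\mu)$.

Assume (b), and let $V$ be admissible. Put $S=s(T)$ and define $y$ on $[0,S]$ by $y(s(\epsilon))=\gamma(\epsilon)$. Since $d\epsilon/ds=(1+\kappa\epsilon)^2$,

$$\begin{aligned}E&:=\int_0^S\|y'\|^2ds\le(1+\kappa T)^2\int_0^T\|\gamma'\|^2d\epsilon,\\ A&:=\operatorname{ess\,sup}\,s\|y'(s)\|^2\le(1+\kappa T)^3\operatorname{ess\,sup}\,\epsilon\|\gamma'(\epsilon)\|^2.\end{aligned}\tag{17}$$

Let $M(s)$ be the supremum of the averages of $\|y'\|$ over subintervals of $[0,S]$ containing $s$. It is the larger of the two one-sided maximal functions. The Hardy–Littlewood theorem states that each one-sided maximal operator has norm at most $2$ on $L^2$ [15, Ch. X]. Hence $\int_0^SM^2\le8E$.

The average of $u^{-1/2}$ over an interval $[r,t]$ containing $s$ is $2/(\sqrt r+\sqrt t)\le2/\sqrt s$. Hence $sM(s)^2\le4A$. Consequently,

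$$0<K:=\int_0^SM^2+\sup_{0<s\le S}sM(s)^2\le8E+4A.$$

Set $a=2\sqrt{\mu K}$ and

$$\rho(s)=a-\frac{2\mu}a\int_0^sM(u)^2du,\qquad\tau(s)=s\rho(s).$$

Then $a/2\le\rho\le a$, the function $\tau$ is absolutely continuous, and almost everywhere

$$\tau'(s)=a-\frac{2\mu}a\Big(\int_0^sM^2+sM(s)^2\Big)\ge a-\frac{2\mu K}a=\frac a2.$$

Fix $r\neq s$ and let $D=\|y(s)-y(r)\|/|s-r|$. By definition, $M\ge D$ at every point between $r$ and $s$. Thus $|\rho(r)-\rho(u)|\ge(2\mu/a)D^2|u-r|$ on that interval, and (16) gives

$$\mathcal D(r,s)\ge\frac{2\mu}aD^2\cdot\frac a2\cdot\frac{(s-r)^2}2=\frac\mu2\|y(s)-y(r)\|^2.$$

So (14) holds on $J=[0,S]$. Since $\sum_iv_i=0$, the instance from Lemma 2 realizes $\gamma$.

Parts (i) and (ii) of Lemma 1 now give (c) and (d). With part (iii) and $T\le\lambda/\mu$, we have $\kappa T\le1$. Then (17) gives $K\le32N(\gamma)$, and $R^2\le na^2=4n\mu K\le128\,n\mu N(\gamma)$. □

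### D. Proof of Theorem 2

*Necessity.* Let $\Phi(\epsilon)$ be the optimal value of (2), with $\Phi(0)=\Psi(\mathbf x(0))$. For $0\le\delta<\epsilon$, the objective with penalty $\epsilon$ is at most $\Phi(\delta)$ at $\mathbf x(\delta)$. Strong convexity gives

$$\tfrac\mu2\|\mathbf x(\delta)-\mathbf x(\epsilon)\|^2\le\Phi(\delta)-\Phi(\epsilon).\tag{18}$$

Telescoping shows that the path has finite 2-variation.

Since $\Phi$ is monotone and bounded on $[0,T]$, (18) also shows that $\mathbf x(\epsilon)$ has a limit as $\epsilon\downarrow0$. The rows of this limit agree, because $\|B\mathbf x(\epsilon)\|^2\le2\epsilon(\Phi(0)-\min\Psi)$. By lower semicontinuity, its $\Psi$-value is at most $\Phi(0)$. The limit is therefore $\mathbf x(0)$.

Local Lipschitz continuity on $(0,T]$ follows from (12). Evaluating the objective with penalty $2\delta$ at $\mathbf x(\delta)$ gives $\Phi(\delta)-\Phi(2\delta)\ge\delta\|\Pi(\delta)\|^2/4$. By (13), for almost every $\epsilon\in[\delta,2\delta]$,

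$$\epsilon^2\|\mathbf x'(\epsilon)\|^2\le\frac{2\delta\|\Pi(\delta)\|^2}{4\mu}\le\frac2\mu\big(\Phi(\delta)-\Phi(2\delta)\big).$$

Summing over $\delta=2^{-j-1}T$ completes the proof of (7).

*Sufficiency.* Take $V$ from Lemma 1(i), and define $S$ and $y$ as in Appendix C. Put $s=Se^{-t}$ and $Z(t)=y(s)$ for $t\ge0$. Let $U(t)$ be $\operatorname{Var}_2$ of the restriction of $Z$ to $[0,t]$. Then $U$ is bounded, and $\|Z(t')-Z(t)\|^2\le U(t')-U(t)$ for $t<t'$. For integers $j\ge0$, set

$$\nu_j=U(j+1)-U(j)+\operatorname*{ess\,sup}_{j<t<j+1}\|Z'(t)\|^2.$$

We have $\|Z'(t)\|=\epsilon(1+\kappa\epsilon)\|\gamma'(\epsilon)\|$, and $t-\log(T/\epsilon)$ is bounded. Each unit interval in $t$ thus meets boundedly many dyadic intervals in $\epsilon$, and conversely. So (7) gives $\sum_j\nu_j<\infty$. Define

$$\varphi(t)=\Big(100\mu\sum_{j\ge0}\nu_je^{-|t-j|/2}\Big)^{1/2},\qquad\rho(s)=\frac{\varphi(t)}{\sqrt s},\qquad\tau(s)=\varphi(t)\sqrt s.$$

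The function $\varphi$ is positive, bounded, and square integrable, and $\log\varphi$ is $\frac14$-Lipschitz. Hence, almost everywhere,

$$\frac{d\log\rho}{dt}\in\Big[\frac14,\frac34\Big],\qquad-\frac{d\log\tau}{dt}\in\Big[\frac14,\frac34\Big],\qquad\rho\tau=\varphi^2.\tag{19}$$

In particular, $G(s)=-\int_0^s\rho\,d\tau$ is finite, and both $G(s)$ and $\tau(s)$ tend to $0$ as $s\downarrow0$.

Fix distinct $r,s\in(0,S]$. Let $\mathcal I$ be the corresponding interval in $t$, and let $t_0$ be its endpoint corresponding to $r$. Put $l=\min\{|\mathcal I|,1\}$, and let $\mathcal J$ be the set of $j$ for which $[j,j+1]$ meets $\mathcal I$. Using the derivative bound when $|\mathcal I|\le1$, and $U$ otherwise, we get

$$\|y(s)-y(r)\|^2\le l^2\sum_{j\in\mathcal J}\nu_j.\tag{20}$$

By (19), $|\rho(r)-\rho(Se^{-t})|\ge(1-e^{-|t-t_0|/4})\rho(Se^{-t})$ and $|d\tau/dt|\ge\tau/4$. Therefore

$$\mathcal D(r,s)\ge25\mu\sum_{j\in\mathcal J}\nu_j\int_{\mathcal I}\big(1-e^{-|t-t_0|/4}\big)e^{-|t-j|/2}dt.$$

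For each $j\in\mathcal J$, the interval $\mathcal I$ contains a subinterval of length $l/2$ whose points are at least $l/2$ from $t_0$ and at most $2$ from $j$. Since $1-e^{-l/8}\ge l/9$, each integral is at least $l^2/(18e)\ge l^2/50$. Together with (20), this proves (14) on $J=(0,S]$.

Apply Lemma 2. As $s\downarrow0$, we have $X_i(s)\to(y(0),0)$ while $H_i(s)$ stays bounded. By lower semicontinuity, $(y(0),0)\in\operatorname{dom}g_i$ for every $i$, so Assumption 1 holds. By (15), $\bar x(\epsilon)=(\gamma(\epsilon),0)$ on $(0,T]$. Both sides are continuous at $0$, so equality holds there too. □

### E. Proof of Corollary 1

Hardy's inequality [15, Theorem 327] states that $\int_0^\infty(\frac1\epsilon\int_0^\epsilon h)^2d\epsilon\le4\int_0^\infty h^2$ for $h\ge0$. Taking $h=\|\mathbf x'\|$ and using (5) gives (8), and hence the necessity of the integral condition.

Conversely, extend $e$ by the value $e(1)$ on $[1,\infty)$, so that $I_e=\int_0^\infty(e(u)/u)^2du$ is finite. On $[0,1]$, set

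$$\gamma(\epsilon)=2\int_0^\epsilon\frac{e(2u)}u\,du.$$

Then $\int_0^1|\gamma'|^2\le8I_e$. Monotonicity gives $e(2\epsilon)^2/(2\epsilon)\le\int_{2\epsilon}^\infty(e(u)/u)^2du$, so $\epsilon|\gamma'(\epsilon)|^2\le8I_e$. Integrating over $[\epsilon/2,\epsilon]$ gives $\gamma(\epsilon)\ge2\log2\cdot e(\epsilon)\ge e(\epsilon)$. Now apply Theorem 1(d) with $q=1$ and $T=1$. □

### F. Proof of Theorem 3

The upper bound follows from the third inequality in (5), since $n\|\bar x(\epsilon_0)-\hat x\|^2\le\|\mathbf x(\epsilon_0)-\mathbf x(0)\|^2$.

For the lower bound, take $V$ from Lemma 1(iii). Put $s_0=s(\epsilon_0)$ and $a=R_0/\sqrt n$. Choose $y_0\in\mathbb R^{p-n}$ with $\mu\|y_0\|^2=a^2s_0/4$. On $J=\{0\}\cup[s_0,1/\kappa)$, define

$$\begin{aligned}&\rho(0)=a,&&y(0)=\pm y_0,&&G(0)=0,\\&\rho(s)=a/2,&&y(s)=0,&&G(s)=-\tfrac14a^2s-\tfrac\mu2\|y_0\|^2\qquad(s\ge s_0).\end{aligned}$$

We check (14) in the three nontrivial cases.

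- If $r,s\ge s_0$, both sides vanish.
- If $r\ge s_0$ and $s=0$, both sides equal $\frac\mu2\|y_0\|^2$.
- If $r=0$ and $s\ge s_0$, the left side is $\frac14a^2s-\frac\mu2\|y_0\|^2\ge\frac\mu2\|y_0\|^2$.

Lemma 2 gives one instance for each sign, with a common Lipschitz regularizer and $R\le a\sqrt n=R_0$. By (15), their paths coincide for all $\epsilon\ge\epsilon_0$, while their solutions are $(\pm y_0,0)$. Every rule therefore errs by at least $\|y_0\|$ on one of them. Since $\kappa\le\mu/\lambda$, this proves (9). □

### G. Proof of Theorem 4

We compare consecutive iterations, as He and Yuan do for ADMM [16]. Put $\beta=\alpha\epsilon$ and $P=c^{-1}I-\alpha B^2\succeq L_fI$, and write $\|\mathbf d\|_P^2=\langle\mathbf d,P\mathbf d\rangle$. For $k\ge1$, let

$$\mathbf d_k=\mathbf x^k-\mathbf x^{k-1},\qquad\mathbf p_k=\Pi^k-\Pi^{k-1},\qquad\Lambda^k=\Pi^k+\beta\mathbf p_k.$$

Set also $\mathbf x^{-1}=\mathbf x^0$, $\mathbf d_0=0$, and $\Lambda^0=\Pi^0$. By (4) for $k\ge1$, and by (3) for $k=0$,

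$$-P\mathbf d_k-\nabla f(\mathbf x^{k-1})-B\Lambda^k\in\partial g(\mathbf x^k).\tag{21}$$

The function $f-\frac\mu2\|\cdot\|^2$ is convex with an $(L_f-\mu)$-Lipschitz gradient. Cocoercivity and Young's inequality give

$$\begin{aligned}2\langle\nabla f(\mathbf x^k)-\nabla f(\mathbf x^{k-1}),\mathbf d_{k+1}\rangle&\ge2\mu\langle\mathbf d_k,\mathbf d_{k+1}\rangle-\tfrac{L_f-\mu}2\|\mathbf d_{k+1}-\mathbf d_k\|^2\\&\ge\mu\|\mathbf d_{k+1}\|^2-L_f\|\mathbf d_{k+1}-\mathbf d_k\|^2.\end{aligned}$$

Apply monotonicity of $\partial g$ to (21) at $k$ and $k+1$. Using the last display and $P\succeq L_fI$, we obtain

$$\mu\|\mathbf d_{k+1}\|^2\le\|\mathbf d_k\|_P^2-\|\mathbf d_{k+1}\|_P^2-2\langle\Lambda^{k+1}-\Lambda^k,B\mathbf d_{k+1}\rangle.\tag{22}$$

For $k\ge1$, we have $\alpha B\mathbf d_{k+1}=(1+\beta)\mathbf p_{k+1}-\mathbf p_k$ and $\Lambda^{k+1}-\Lambda^k=(1+\beta)\mathbf p_{k+1}-\beta\mathbf p_k$. Thus

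$$\begin{aligned}2\alpha\langle\Lambda^{k+1}-\Lambda^k,B\mathbf d_{k+1}\rangle&=2(1+\beta)^2\langle\mathbf p_{k+1},\mathbf p_{k+1}-\mathbf p_k\rangle+2\beta\|\mathbf p_k\|^2\\&\ge(1+\beta)^2\big(\|\mathbf p_{k+1}\|^2-\|\mathbf p_k\|^2\big).\end{aligned}$$

For $k=0$, the relation $B\mathbf x^0=\delta\Pi^0$ gives $\alpha B\mathbf d_1=(1+\beta)\mathbf p_1-\alpha(\delta-\epsilon)\Pi^0$. Also $\Lambda^1-\Lambda^0=(1+\beta)\mathbf p_1$. Thus

$$2\alpha\langle\Lambda^1-\Lambda^0,B\mathbf d_1\rangle\ge(1+\beta)^2\|\mathbf p_1\|^2-\alpha^2(\delta-\epsilon)^2\|\Pi^0\|^2.$$

Summing (22) over $k$ and using $\|\Pi^0\|\le R$ proves (10).

By Corollary 1, one instance of the stated form has $\|\mathbf x(\delta)-\mathbf x(0)\|\ge\sqrt\delta/\log(2/\delta)$ for every $\delta\in(0,1]$. If iterate $k$ halves this error, then Cauchy–Schwarz and (10) give

$$\frac{\delta}{4\log^2(2/\delta)}\le\|\mathbf x^k-\mathbf x^0\|^2\le\frac{k\alpha\delta^2R^2}\mu.$$

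The claim follows with $C=\mu/(4R^2)$. □
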